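# Squash Your Outliers Harder: Sharp Preprocessing Thresholds for Time Series Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standardized window of length $n$ can contain values of order $\sqrt n$, so recent time series models compress it further with a function such as $\operatorname{arcsinh}$. We determine how strong this compression must be for a Transformer to map similar windows to similar representations, uniformly in the window length. We give a necessary and sufficient condition for every compression function and every depth. For compression of order $(\log|z|)^\beta$, all $L$-layer models are stable exactly when $\beta<b_L$. Here $b_1=1$, $b_2=(\sqrt5-1)/2$, and $b_L$ decreases to $1/2$. In particular, $\operatorname{arcsinh}$ already fails for one layer. A length-free Lipschitz bound holds for all models exactly when the compression is $o(\sqrt{\log|z|})$, and we find the optimal modulus of continuity between the two thresholds. Standard scaling attains all of these guarantees, and no other non-degenerate choice of location and scale improves them.

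## 1 Introduction

Transformer-based models for time series rarely see raw data. Each channel is first shifted and rescaled, with statistics computed on the current window or fixed in advance. Some foundation models then apply $\operatorname{arcsinh}$ to limit the influence of outliers (Ansari et al., 2025; Wen et al., 2026). We call this second step a *warp*. Unlike clipping, an unbounded warp is a bijection of the real line and discards nothing.

Ennadir et al. (2026) studied the first step through an expressivity measure: the probability that an input change of size $\epsilon$ moves the representation by more than $\sigma$. For one-layer models with Standard or Min-Max scaling, they give bounds of the form $C\epsilon/\sigma$. Their constant grows with the window length. Their argument also holds the scaling statistics fixed and uses an estimate for bounded tokens, whereas standardized tokens are not bounded uniformly in the length.

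This raises a question about the second step: *how much must preprocessing compress outliers for such a guarantee to hold at all lengths at once?* We answer it with the statistics recomputed on the perturbed window. Our contributions are as follows:

- We characterize the warps that make every depth-$L$ model stable. The threshold depends on the depth, and for two layers it is the reciprocal of the golden ratio.
- We characterize the warps that give length-free Lipschitz or Hölder bounds, and we find the optimal rate in the remaining stable range.
- We show that, in residual attention networks, the depth threshold is attained by almost every choice of weights.

## 2 Related Work

Instance normalization is a common component of forecasting models (Kim et al., 2022; Nie et al., 2023), and its design has been examined by Berthelier et al. (2026) and Vilhes et al. (2026). The expressivity measure that we use was introduced for pooling by Ennadir et al. (2025) and applied to scaling by Ennadir et al. (2026).

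Dot-product attention is not globally Lipschitz (Kim et al., 2021). For tokens of norm at most $R$, Castin et al. (2024) prove a bound of order $(1+R^2)\sqrt n$. Following Geshkovski et al. (2023), they also give a length-free bound that is exponential in $R^2$. These results cover bounded warps, but they diverge with $n$ for every unbounded warp. The counterexample in our Theorem 2 adapts the unbalanced two-cluster configuration of Castin et al.

For unbounded tokens, Bohbot et al. (2025) and Baptista et al. (2026) study large-context limits under sub-Gaussian conditions. The closest work is that of Cole et al. (2026), who prove Wasserstein–Hölder estimates for Transformers on sub-Gaussian measures. The sufficiency half of our Hölder statement is a counterpart of their result. Hargenrader et al. (2026) observe that tails of order $\exp(-r^{1+\delta})$ make one population softmax layer well defined, and that later layers see a different distribution.

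We determine how the tails deteriorate from layer to layer. This gives stability beyond the sub-Gaussian range, Lipschitz bounds for unbounded warps, and matching necessary conditions. To our knowledge, these characterizations are new.

## 3 Preliminaries

**Time Series Modeling.** A window is an array $X\in\mathbb R^{n\times d}$ with rows $x_i$ and $d$ channels. We write $|\cdot|$ for the Euclidean norm and $\operatorname{avg}_i=\frac1n\sum_i$. To compare different lengths, we use the norm $\|X\|=(\operatorname{avg}_i|x_i|^2)^{1/2}$. For even $n$, the *reference window* $X^\circ$ alternates between $+1$ and $-1$ in every channel.

**Time Series Preprocessing.** We consider maps
$$h(X)_{ic}=\phi(z_{ic}),\qquad z_{ic}=\frac{x_{ic}-\mu_c(X)}{v_c(X)}.$$

The *scaler* consists of arbitrary functions $\mu_c(X)\in\mathbb R$ and $v_c(X)>0$. It is *non-degenerate* if $\mu_c$, $v_c$ and $1/v_c$ are bounded on $X^\circ$, uniformly in $n$. This includes Standard, Min-Max and Robust scaling, instance-based or global, as well as no scaling.

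By *Standard scaling* we mean that $\mu_c$ is the channel mean and $v_c^2$ is the channel variance plus a fixed $\tau>0$. In that case $X\mapsto z$ is $\tau^{-1/2}$-Lipschitz and $\|z\|\le\sqrt d$. Our positive results use only these two properties.

The *warp* $\phi$ is odd, nondecreasing, $1$-Lipschitz, and concave on $[0,\infty)$. Examples are the identity, $\operatorname{arcsinh}$, clipping, and
$$\phi_\beta(z)=\operatorname{sign}(z)\,\frac{(1+\log(1+|z|))^\beta-1}{\beta},\qquad 0<\beta\le1.$$
Growth conditions refer to $z\to\infty$, and $\Omega(\cdot)$ denotes a lower bound valid for all large arguments.

**Transformer-Based Models.** The initial tokens are $y_i^0=E\,h(X)_i+p_i$, where $E$ is a matrix and the positional encodings $p_i$ are uniformly bounded. A head with score matrix $A$ computes
$$P_{ik}=\frac{\exp(y_i^\top Ay_k)}{\sum_{k'}\exp(y_i^\top Ay_{k'})},\qquad m_i=\sum_kP_{ik}y_k .$$
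Block $\ell$ applies $H$ heads to $y^{\ell-1}$ and sets
$$y_i^\ell=\Phi_\ell\bigl(y_i^{\ell-1},m_i^1,\dots,m_i^H\bigr)$$
for a Lipschitz map $\Phi_\ell$. This map contains the value and output matrices, residual connections, feed-forward layers and normalization layers.

A *depth-$L$ model* is the mean-pooled representation $f(X)=\operatorname{avg}_i y_i^L$. We take $\Phi_L$ to be bounded, as it is when the encoder ends with layer normalization.

## 4 Length-Free Expressivity of a Time Series Transformer

We first state the guarantee that we seek. We then study how it depends on the depth, the warp and the weights.

### 4.1 Stability of Transformer-Based Models

We read the measure of Ennadir et al. (2026) as
$$\mathcal E_\epsilon[f]=\mathbb P_X\bigl[\exists\tilde X:\ \|X-\tilde X\|\le\epsilon,\ |f(X)-f(\tilde X)|>\sigma\bigr].$$

**Definition 1.** The *modulus* of a model is
$$\omega_f(\epsilon)=\sup_n\ \sup_{\|X-\tilde X\|\le\epsilon}|f(X)-f(\tilde X)|.$$
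The model is *stable* if $\omega_f(\epsilon)\to0$ as $\epsilon\to0$. It is *Hölder* if $\omega_f(\epsilon)=O(\epsilon^\alpha)$ for some $\alpha>0$, and *Lipschitz* if this holds with $\alpha=1$.

Considering point masses shows that $\mathcal E_\epsilon[f]=0$ for all lengths and data distributions exactly when $\omega_f(\epsilon)\le\sigma$. Likewise, a bound $\mathcal E_\epsilon[f]\le C\epsilon/\sigma$ holds for all lengths and distributions exactly when $f$ is Lipschitz.

**Problem Setup.** Preprocessing is chosen before training. We therefore ask for a guarantee for every model of a given depth, with any number of channels. Constants may depend on the model, but not on $n$.

### 4.2 On the Effect of Depth

An informal calculation explains the criterion. After Standard scaling, samples of size $e^w$ can occupy a fraction of about $e^{-2w}$ of the window. Suppose their tokens have size $\psi(w)$. A token of size $\psi(u)$ gives them a score of order $\psi(u)\psi(w)$, which outweighs their rarity when $\psi(u)\psi(w)\gtrsim w$. A moderate outlier can thus copy a much larger one, and the next layer receives heavier tails.

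A *profile* is a nondecreasing function $\psi:\mathbb N\to[1,\infty)$, where $\mathbb N=\{1,2,\dots\}$. It is *sublinear* if $\psi(u)=o(u)$. For a sublinear profile and $a>0$, define
$$\rho(u)=\max\bigl(\{u\}\cup\{w\in\mathbb N:\ w\le a\,\psi(u)\psi(w)\}\bigr),\qquad T_a\psi=\psi\circ\rho .$$
The *reach* $\rho$ is finite and nondecreasing.

**Definition 2.** Let $\psi_0(u)=1+\phi(e^u)$ and $\psi_\ell=T_{a_\ell}\psi_{\ell-1}$. The warp is *$L$-admissible* if $\psi_0,\dots,\psi_{L-1}$ are sublinear for all $a_1,\dots,a_{L-1}>0$.

For $1/2\le\beta<1$, the operator $T_a$ turns growth $u^\beta$ into growth $u^{\theta(\beta)}$, where
$$\theta(\beta)=\frac{\beta^2}{1-\beta}.$$
Define $b_1=1$, and let $b_{L+1}\in(1/2,1)$ solve $\theta(b_{L+1})=b_L$. Then
$$b_2=\frac{\sqrt5-1}{2}\approx0.618,\qquad b_3\approx0.536,\qquad b_4\approx0.512,\qquad b_L\downarrow\frac12 .$$

**Theorem 1.** *For every warp $\phi$ and every $L\ge1$, the following are equivalent:*

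1. *$\phi$ is $L$-admissible.*
2. *With Standard scaling, every depth-$L$ model is stable.*
3. *With some non-degenerate scaler, every depth-$L$ model is stable.*

*These conditions hold if $\phi(z)=o((\log z)^{b_L})$, and fail if $\phi(z)=\Omega((\log z)^{b_L})$.*

*When they fail, one fixed univariate depth-$L$ model with Standard scaling has the following property. For every $\epsilon>0$, every $\sigma<1$ and all sufficiently large $n$, we have $\mathcal E_\epsilon[f]=1$ under every data distribution on $[-1,1]^n$.*

Only the attention layers that precede the first bounded map count: if $\Phi_k$ is bounded, $k$-admissibility suffices. With layer normalization after each block, the condition is therefore $\phi=o(\log z)$ at every depth. The smaller thresholds concern blocks with affine normalization. Examples are batch normalization at inference, as in PatchTST (Nie et al., 2023), and the centering normalization analyzed by Ennadir et al. (2025).

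### 4.3 On the Rate of Stability

The conditions for Lipschitz and Hölder bounds do not depend on the depth.

**Theorem 2.** *Fix $L\ge1$ and use Standard scaling.*

- *Every depth-$L$ model is Lipschitz if and only if $\phi(z)=o(\sqrt{\log z})$.*
- *Every depth-$L$ model is Hölder if and only if $\phi(z)=O(\sqrt{\log z})$.*

*Both conditions remain necessary with any non-degenerate scaler.*

Between $1/2$ and $b_L$, the worst modulus tends to zero more slowly than any power. Write $\beta_0=\beta$ and $\beta_\ell=\theta(\beta_{\ell-1})$.

**Theorem 3.** *Let $\phi(z)=\Theta((\log z)^\beta)$ with $1/2<\beta<b_L$. With Standard scaling, every depth-$L$ model satisfies*
$$\omega_f(\epsilon)\le\exp\!\bigl(-c\,(\log(1/\epsilon))^{\beta/\beta_L}\bigr)$$
*for some $c>0$ and all small $\epsilon$. With any non-degenerate scaler, some depth-$L$ model satisfies the reverse inequality, with another constant, for all small $\epsilon$.*

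The upper bounds in Theorems 2 and 3 also hold when $\Phi_L$ is unbounded.

### 4.4 On the Effect of the Weights

The counterexamples above use chosen weights. To show that the depth threshold is not special to them, consider a univariate residual attention network with one head per layer:
$$y_i^0=h(X)_i\,e_0,\qquad y_i^\ell=y_i^{\ell-1}+V_\ell m_i .$$
Here $e_0$ is a vector and layer $\ell$ has score matrix $A_\ell$. Put $e_\ell=V_\ell e_{\ell-1}$ and $b_0=\infty$.

**Theorem 4.** *Use Standard scaling, and let $\phi(z)=\Theta((\log z)^\beta)$ with $b_L\le\beta<b_{L-1}$. Suppose that every $V_\ell$ is invertible and every $e_{\ell-1}^\top A_\ell e_{\ell-1}$ is nonzero. Then $\|y^0\|,\dots,\|y^{L-1}\|$ are bounded over all windows of all lengths, but for every $\epsilon>0$,*
$$\sup_{n\text{ even}}\ \sup_{\|X-X^\circ\|\le\epsilon}\|y^L\|=\infty .$$

The assumptions hold for almost all weights, and they are preserved when the weights are scaled down. In these networks, the warp alone determines the first layer that fails.

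**Main Takeaways.** Changing the location and scale statistics cannot compensate for a warp that grows too fast. Logarithmic compression lies just on the unstable side of the one-layer threshold. Clipping is nevertheless unnecessary: Standard scaling followed by $\phi_\beta$ with $\beta<1/2$ makes every model Lipschitz, uniformly in the length, and $\phi_\beta$ has an explicit inverse.

All proofs are in the appendix.

## 5 Worked Examples

The table lists the worst-case behavior under Standard scaling. An entry $\kappa$ means a modulus $\exp(-\Theta((\log(1/\epsilon))^\kappa))$. Each entry follows from Theorems 1–3.

| Warp | One layer | Two layers | Three or more |
|---|---|---|---|
| Identity, $\operatorname{arcsinh}$, $\phi_1$ | unstable | unstable | unstable |
| $\phi_{3/4}$ | $\kappa=1/3$ | unstable | unstable |
| $\phi_{3/5}$ | $\kappa=2/3$ | $\kappa=2/27$ | unstable |
| $\phi_{1/2}$ | Hölder | Hölder | Hölder |
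| $\phi_\beta$ with $\beta<1/2$, $\tanh$, clipping | Lipschitz | Lipschitz | Lipschitz |

## 6 Conclusion

We characterized the preprocessing, among all combinations of a non-degenerate scaler and a warp, that admits length-free expressivity guarantees. Each attention layer can undo part of the compression, changing the growth exponent from $\beta$ to $\beta^2/(1-\beta)$. Stability fails once a layer receives exponent $1$. Lipschitz bounds hold below the fixed point $1/2$.

**Limitations and Future Work.** Our results are asymptotic, and we report no experiments. The multilayer counterexamples use windows far longer than current contexts. The negative results need attention to see unnormalized tokens, so they make no claim about pre-normalized architectures or any released model. Theorem 4 is proved only for single-head networks without feed-forward layers. Extending it to full blocks, and finding the shortest windows on which each instability appears, remain open.

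# Appendix

Positive constants $c,C$ may change from line to line. They may depend on the model and the preprocessing, but never on the length or the window. A tilde marks quantities computed from $\tilde X$.

## A Auxiliary Results

### A.1 Upper Estimates

**Lemma 1.** *Let $1/2\le\beta<1$ and $r=\beta/(1-\beta)$, and let $\psi$ be a sublinear profile. If $\psi=O(u^\beta)$, then $\rho=O(u^r)$ and $T_a\psi=O(u^{\theta(\beta)})$. The same holds with $\Omega$ in place of $O$. If $\psi=o(u^\beta)$, then $T_a\psi=o(u^{\theta(\beta)})$.*

*Proof.* The inequality $w\le Cu^\beta w^\beta$ is equivalent to $w\le C^{1/(1-\beta)}u^r$. Since $r\ge1$ and $\theta(\beta)=r\beta$, the first two claims follow. For the last, $\rho(u)\to\infty$ gives $\psi(\rho(u))=o(\rho(u)^\beta)$. ∎

**Lemma 2.** *Let $u_1,\dots,u_n\in\mathbb N$ satisfy $\operatorname{avg}_k e^{2u_k}\le C_0$. Let $\psi$ be a sublinear profile, and suppose $|y_k|,|\tilde y_k|\le M\psi(u_k)$ for all $k$. Fix a head, and take $B$ sufficiently large in terms of $C_0,M,\psi,A$. Use $a=4B$ to define $\rho$ and $\psi^+=T_a\psi$. Put $\Delta_k=|y_k-\tilde y_k|$. Then*
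$$nP_{ik}\le G_{ik}:=e^{B\psi(u_i)\psi(u_k)}\le e^{(1+\rho(u_i)+u_k)/4},\tag{1}$$
$$\sum_kP_{ik}\,g(u_k)\le C_g\,g(\rho(u_i))\quad\text{for every profile }g=O(u^2),\tag{2}$$
$$|m_i-\tilde m_i|\le C\psi^+(u_i)^2\Bigl(\Delta_i+\operatorname{avg}_k G_{ik}\psi(u_k)\Delta_k\Bigr).\tag{3}$$

*Proof.* Choose $u_*\in\mathbb N$ with $e^{2u_*}\ge2C_0$. At least half of the rows have $u_k\le u_*$. Keeping only these rows in the softmax denominator gives
$$nP_{ik}\le2\exp\Bigl(\|A\|_{\rm op}M^2\psi(u_i)\bigl(\psi(u_k)+\psi(u_*)\bigr)\Bigr)\le G_{ik}$$
for large $B$. By the definition of the reach,
$$B\psi(u_i)\psi(w)<w/4\qquad\text{whenever }w>\rho(u_i).$$
Taking $w=\max(u_k,\rho(u_i)+1)$ proves (1).

In (2), the rows with $u_k\le\rho(u_i)$ contribute at most $g(\rho(u_i))$. The others contribute at most $\operatorname{avg}_k e^{u_k/4}g(u_k)\le C$. This proves (2), and in particular $|m_i|\le C\psi^+(u_i)$.

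Every array on the segment from $y$ to $\tilde y$ satisfies the same size bounds. Differentiating along this segment gives
$$\dot m_i=\sum_kP_{ik}\dot y_k+\sum_kP_{ik}(y_k-m_i)\bigl(\dot y_i^\top Ay_k+y_i^\top A\dot y_k\bigr).$$
Here $|\dot y_k|=\Delta_k$ and $|y_k-m_i|\le C(\psi(u_k)+\psi^+(u_i))$. By (2) with $g=\psi$ and $g=\psi^2$, the terms containing $\dot y_i^\top Ay_k$ total at most $C\psi^+(u_i)^2\Delta_i$. The remaining terms total at most $C\psi^+(u_i)^2\sum_kP_{ik}\psi(u_k)\Delta_k$. Apply (1) and integrate. ∎

For two windows under Standard scaling, set
$$u_i=\lceil\log(e+|z_i|+|\tilde z_i|)\rceil,\qquad \eta_\ell=\operatorname{avg}_i|y_i^\ell-\tilde y_i^\ell|.$$
Then $\operatorname{avg}_ie^{2u_i}\le3e^2(e^2+2d)$, and $\eta_0\le\|y^0-\tilde y^0\|\le C\|X-\tilde X\|$. We write $\rho_\ell$ for the reach in the step $\psi_\ell=T_{a_\ell}\psi_{\ell-1}$.

**Lemma 3.** *Use Standard scaling and an $L$-admissible warp. For each depth-$L$ model there are $a_1,\dots,a_L$ such that $|y_i^\ell|,|\tilde y_i^\ell|\le C\psi_\ell(u_i)$ for $0\le\ell\le L$, and*
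$$\eta_\ell\le C\bigl(e^{\rho_\ell(U)}\sqrt{\eta_{\ell-1}}+e^{-U}\bigr)\qquad(1\le\ell\le L,\ U\in\mathbb N).\tag{4}$$
*Boundedness of $\Phi_L$ is not needed if $\psi_L$ grows at most polynomially.*

*Proof.* The size bound holds for $\ell=0$ because $|\phi(z_{ic})|\le\phi(e^{u_i})$. Given the bound at the input of a block, choose one $B$ that works for all its heads and set $a_\ell=4B$. Then (2) and the Lipschitz property of $\Phi_\ell$ give the bound at its output.

At the input of each block, admissibility gives $\Delta_k\le Cu_k$. Hence $\eta_{\ell-1}\le C\sqrt{\eta_{\ell-1}}$, and Cauchy–Schwarz yields
$$\operatorname{avg}_k e^{u_k/4}\psi_{\ell-1}(u_k)\Delta_k\le C\bigl(\operatorname{avg}_k e^{u_k/2}u_k^3\bigr)^{1/2}\sqrt{\eta_{\ell-1}}\le C\sqrt{\eta_{\ell-1}}.$$
If $u_i\le U$, then $\psi_\ell(u_i)\le C\rho_\ell(U)$. By (1) and (3), these rows contribute at most $Ce^{\rho_\ell(U)}\sqrt{\eta_{\ell-1}}$ to $\eta_\ell$.

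The output difference in row $i$ is at most polynomial in $u_i$. This follows from admissibility for $\ell<L$, and from either stated assumption for $\ell=L$. When $u_i>U$, that difference is therefore at most $Ce^{2u_i-U}$. These rows contribute at most $Ce^{-U}$. ∎

### A.2 Lower Estimates

**Lemma 4.** *Let $P$ be the softmax of scores $s_1,\dots,s_n$. If a fraction at least $p$ of the scores are at least $s$, then $\sum_kP_ks_k\ge s-\log(1/p)$.*

*Proof.* We have $\sum_kP_ks_k=\log\operatorname{avg}_ke^{s_k}+\sum_kP_k\log(nP_k)$. The last sum is a relative entropy, so it is nonnegative. ∎

For $K\ge1$, call a window *$K$-tame* if $|\mu_c|,v_c,1/v_c\le K$ for every channel. Put $Q=2K^2$. On such a window, preprocessing has two properties:

- Entries in $[-1,1]$ are mapped into $[-Q,Q]$.
- An entry $x$ with $|x|\ge2K$ keeps its sign, and its image has modulus between $\phi(|x|)/(2K)$ and $2K\phi(|x|)$. This follows from concavity.

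Under Standard scaling, all windows of norm at most $2$ are tame with a common $K$. The next lemma handles other scalers.

**Lemma 5.** *Let $\phi$ be unbounded and the scaler non-degenerate, and suppose every depth-$L$ model is stable. For each $d$, there are $K$ and $\epsilon_0>0$ such that a window of even length is $K$-tame whenever it differs from $X^\circ$ by at most $\epsilon_0$ in norm and in at most $\epsilon_0n$ rows.*

*Proof.* Otherwise there are windows $X^{(t)}$ for which both the distance to $X^\circ$ and the fraction of changed rows tend to zero, while $\max(|\mu_c|,v_c,1/v_c)\to\infty$ in a fixed channel $c$. By non-degeneracy, we can pass to a subsequence along which the two scaled values of the corresponding reference windows converge to finite limits $\zeta_-<\zeta_+$. An unbounded warp is strictly increasing, so $\phi(\zeta_-)<\phi(\zeta_+)$.

Let $g$ be a tent function of height $1$ and arbitrarily small width, centered at either $\phi(\zeta_\pm)$. The map $X\mapsto\operatorname{avg}_ig(h(X)_{ic})$ is a depth-$L$ model that ignores attention. Its value on the reference windows tends to $1/2$. By stability, so does its value on $X^{(t)}$.

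The changed rows contribute $o(1)$. Hence each tent eventually contains one of the two values taken on the unchanged rows. These values are ordered, so
$$\frac{\pm1-\mu_c(X^{(t)})}{v_c(X^{(t)})}\to\zeta_\pm .$$
Thus $v_c(X^{(t)})\to2/(\zeta_+-\zeta_-)$ and $\mu_c(X^{(t)})$ converges, a contradiction. ∎

**Ladders.** Start from a window with entries in $[-1,1]$, and take integers $1\le J\le J'$ and $n\ge e^{3J'}$. For each $j\in[J,J']$, overwrite the first channel with $e^j$ in $\lceil ne^{-3j}\rceil$ previously unchanged rows. We call these rows *level $j$*, and the resulting window a *ladder*.

Level $j$ occupies a fraction between $e^{-3j}$ and $2e^{-3j}$. Summing geometric series shows that at most a fraction $3e^{-3J}$ of the rows change, and that the window moves by at most $4e^{-J/2}$.

We apply to a ladder the scalar network
$$y_i^0=h(X)_{i1}+Q+1,\qquad y_i^\ell=y_i^{\ell-1}+m_i,\qquad\text{with scores }\lambda_\ell\,y_i^{\ell-1}y_k^{\ell-1}.\tag{5}$$
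Put $c_\ell=2^{-\ell}/(2K)$ and $R_\ell=\rho_1\circ\dots\circ\rho_\ell$, with $R_0$ the identity. Note that $\psi_\ell=\psi_0\circ R_\ell$.

**Lemma 6.** *Suppose $\psi_0,\dots,\psi_{\ell-1}$ are sublinear, and set $\lambda_s=6a_s/c_{s-1}^2$ for $s\le\ell$. On a $K$-tame ladder with $e^J\ge2K$, all tokens of (5) are at least $1$. On every level $j$ with $R_\ell(j)\le J'$,*
$$y_i^\ell\ge c_\ell\psi_\ell(j).$$

*Proof.* For $\ell=0$, both claims follow from tameness. The first is clearly preserved by each block.

For the second, let $w=\rho_\ell(j)$. The induction hypothesis applies to both $j$ and $w$, since $R_{\ell-1}(j)\le R_{\ell-1}(w)\le J'$. If $w=j$, the residual term gives the claim. Otherwise $w\le a_\ell\psi_{\ell-1}(j)\psi_{\ell-1}(w)$. Lemma 4, applied to the rows of level $w$, then gives
$$m_i\ge c_{\ell-1}\psi_{\ell-1}(w)-\frac{3w}{\lambda_\ell c_{\ell-1}\psi_{\ell-1}(j)}\ge\frac{c_{\ell-1}}2\psi_{\ell-1}(w)=c_\ell\psi_\ell(j).\qquad∎$$

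Our readouts use $\operatorname{ramp}(t)=\min(1,\max(0,t))$, which is a difference of two ReLUs.

## B Proof of Theorem 1

**Condition 1 implies condition 2.** In (4), first choose $U$ large and then take $\eta_{\ell-1}$ small. This shows that $\eta_\ell\to0$ as $\eta_{\ell-1}\to0$, uniformly in the windows and their length. Since $|f(X)-f(\tilde X)|\le\eta_L$, the model is stable.

If some $\Phi_k$ is bounded, the same argument restarts after block $k$ with the profile $\psi\equiv1$. Only $k$-admissibility is then needed.

**Condition 2 implies condition 3.** Standard scaling is non-degenerate.

**Condition 3 implies condition 1.** Suppose that condition 3 holds and $\phi$ is not $L$-admissible. Bounded profiles stay bounded under $T_a$, so $\phi$ is unbounded. Take $K$ from Lemma 5 with $d=1$.

There are $\ell\le L$, parameters $a_1,\dots,a_{\ell-1}$ and $\kappa>0$ such that $\psi_0,\dots,\psi_{\ell-2}$ are sublinear, while
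$$\psi_{\ell-1}(J)\ge\kappa J\quad\text{for infinitely many }J.$$
Choose the first $\ell-1$ blocks of (5) as in Lemma 6, and set $\lambda_\ell=6/(\kappa c_{\ell-1})$. Padding with identity blocks if necessary, we obtain the depth-$L$ model
$$f(X)=\operatorname{avg}_i\operatorname{ramp}\bigl(y_i^\ell-2^\ell(2Q+1)\bigr).$$
On a tame window with entries in $[-1,1]$, we have $y_i^0\le2Q+1$. Each block at most doubles the maximum, so $f=0$.

Now build a ladder on $X^\circ$, using one of the above values of $J$ and $J'=R_{\ell-1}(J)$. It is tame for large $J$. Every query is at least $1$, so Lemmas 4 and 6 give, in every row,
$$y_i^\ell\ge m_i\ge c_{\ell-1}\kappa J-\frac{3J}{\lambda_\ell}=\frac{c_{\ell-1}\kappa J}{2}.$$
For large $J$, we thus have $f=1$ at distance at most $4e^{-J/2}$ from $X^\circ$. This contradicts stability.

**The value of $\mathcal E_\epsilon$.** Under Standard scaling, Lemma 5 is unnecessary because all windows of norm at most $2$ are tame. The construction therefore works on every base window in $[-1,1]^n$ with $n\ge e^{3J'}$. Choosing $J$ large enough that $4e^{-J/2}\le\min(1,\epsilon)$ gives $\mathcal E_\epsilon[f]=1$.

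**The thresholds.** If $\psi_0=o(u^{b_L})$, Lemma 1 gives $\psi_\ell=o(u^{b_{L-\ell}})$ for $\ell\le L-1$. All these profiles are sublinear. If $\psi_0=\Omega(u^{b_L})$ and $\phi$ were $L$-admissible, Lemma 1 would give $\psi_{L-1}=\Omega(u)$, a contradiction. ∎

The one-layer counterexample also works with ordinary layer normalization after attention. Represent $t=y_i^1-2(2Q+1)$ as $(t,-t)$. With stabilizer $\tau'>0$, the first normalized coordinate is $t/\sqrt{t^2+\tau'}$. Its ReLU is $0$ on the base window and tends to $1$ on the ladders.

## C Proof of Theorem 2

**The Lipschitz bound.** Suppose $\psi=o(\sqrt u)$. For large $u$ and $w>u$, we have $a\psi(u)\psi(w)\le a\psi(w)^2<w$. Thus $T_a\psi(u)=\psi(u)$ for large $u$. If $\phi=o(\sqrt{\log z})$, every profile in Lemma 3 is therefore $o(\sqrt u)$.

Call a function $g\ge1$ *subexponential* if $\log g(u)=o(u)$. In each block, with input profile $\psi$,
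$$G_{ik}\le e^{B\psi(u_i)^2/2}\,e^{B\psi(u_k)^2/2},$$
and both factors are subexponential.

Put $\delta_i=|y_i^0-\tilde y_i^0|$ and $\bar\delta=\|y^0-\tilde y^0\|$. For every subexponential $g$, Cauchy–Schwarz and $\operatorname{avg}_ke^{2u_k}\le C$ give
$$\operatorname{avg}_k\,g(u_k)(\delta_k+\bar\delta)\le C_g\,\bar\delta.\tag{6}$$
We claim that
$$|y_i^\ell-\tilde y_i^\ell|\le g_\ell(u_i)(\delta_i+\bar\delta)$$
for a subexponential $g_\ell$ that does not depend on the windows or on $n$. This is clear for $\ell=0$. For the induction step, insert the claim into (3), factor $G_{ik}$ as above, and apply (6) to the average over $k$. Sums and products of subexponential functions are subexponential, so the claim follows.

A final application of (6) gives $\eta_L\le C\bar\delta\le C\|X-\tilde X\|$.

**The Hölder bound.** If $\psi_0=O(\sqrt u)$, Lemma 1 gives $\psi_\ell=O(\sqrt u)$ and $\rho_\ell(U)\le CU$ for every $\ell$. In (4), take $U$ to be the integer part of a small multiple of $\log(1/\eta_{\ell-1})$. This gives $\eta_\ell\le C\eta_{\ell-1}^{c}$. Compose these bounds over the blocks.

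**Necessity.** We may assume that $\phi$ is unbounded and every depth-$L$ model is stable. Take $K$ from Lemma 5 with $d=1$. Consider
$$y_i=h(X)_i,\qquad\text{scores }-\lambda y_iy_k,\qquad f(X)=\operatorname{avg}_i\operatorname{ramp}(m_i-Q),$$
padded to depth $L$.

Fix $N\ge5$. For large $j$, choose an even $n\in[e^{2Nj},2e^{2Nj}]$. Obtain $X$ from $X^\circ$ by overwriting $\lceil ne^{-3j}\rceil$ rows with $-e^j$. Obtain $\tilde X$ by overwriting one further row with $e^j$. Both windows are tame for large $j$, and
$$\|X-\tilde X\|\le2e^{-(N-1)j}.$$

All tokens of $X$ are at most $Q$, so $f(X)=0$. Put $Y=\phi(e^j)/(2K)$. In $\tilde X$, the negative outliers have tokens at most $-Y$, and the positive outlier has a token at least $Y$. On each negative outlier, Lemma 4 gives
$$\tilde m_i\ge Y-\frac{\log n}{\lambda Y}.$$
Since $\log n\le3Nj$, this is at least $Y/2$ whenever
$$\lambda\,\phi(e^j)^2\ge24K^2Nj.\tag{7}$$
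For large $j$ satisfying (7), we obtain $f(\tilde X)\ge e^{-3j}$. If (7) holds infinitely often, $f$ has no Hölder exponent above $3/(N-1)$.

By monotonicity, the growth conditions on $\phi$ can be tested at $z=e^j$. If $\phi$ is not $o(\sqrt{\log z})$, take $N=5$ and $\lambda$ large. Then $f$ is not Lipschitz. If $\phi$ is not $O(\sqrt{\log z})$, take $\lambda=1$. Then (7) holds infinitely often for every $N$, so $f$ is not Hölder. ∎

## D Proof of Theorem 3

Since $\beta<b_L$, we have $\beta_0,\dots,\beta_{L-1}<1$. By Lemma 1,
$$\psi_\ell=\Theta(u^{\beta_\ell}),\qquad\rho_\ell=\Theta(u^{r_\ell}),\qquad r_\ell=\beta_\ell/\beta_{\ell-1}>1 .$$
In particular, $R_L(u)=\Theta(u^{\beta_L/\beta})$.

**Upper bound.** Suppose $\eta_{\ell-1}\le e^{-t}$ with $t$ large. Choose $U=\lfloor ct^{1/r_\ell}\rfloor$, with $c$ small enough that $\rho_\ell(U)\le t/4$. Then (4) gives
$$\eta_\ell\le C(e^{-t/4}+e^{-U})\le\exp(-c't^{1/r_\ell}).$$
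Start from $\eta_0\le C\epsilon$ and iterate, using $\prod_\ell r_\ell=\beta_L/\beta$.

**Lower bound.** An unstable model already satisfies the claimed inequality. We may therefore assume that all depth-$L$ models are stable, and take $K$ from Lemma 5 with $d=2$.

Use tokens $(y_i,\pi_i)$. The first coordinate follows (5), with the weights of Lemma 6 for $a_1=\dots=a_L=1$. The second starts from $\pi_i^0=h(X)_{i2}+Q$ and is updated with the same residual connections and attention matrices. Thus
$$y^L=Wy^0,\qquad\pi^L=W\pi^0,$$
where $W$ depends on the window, has nonnegative entries, and has row sums $2^L$. Define
$$f(X)=\operatorname{avg}_i\operatorname{ramp}\bigl(\pi_i^L-2^{L+1}Q\bigr).$$

Consider any tame ladder with $J$ large and $J'=R_L(J)$. In a row $i$ of level $J$, Lemma 6 gives $y_i^L\ge c_L\psi_0(J')$. Let
$$I=\{k:\ y_k^0\ge2^{-L-1}c_L\psi_0(J')\}.$$
The rows outside $I$ contribute at most $\frac12c_L\psi_0(J')$ to $y_i^L$. Every row satisfies $y_k^0\le(2Q+1)\psi_0(J')$. Consequently,
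$$\sum_{k\in I}W_{ik}\ge c_*:=\frac{c_L}{2(2Q+1)}.$$
On level $j$ we have $y_k^0\le Cj^\beta$, and off the ladder we have $y_k^0\le2Q+1$. Hence, for large $J$, all rows of $I$ have level at least $\delta J'$, where $\delta>0$ depends only on $K,\phi,L$.

Choose a constant $M\ge2K$ with $c_*\phi(M)/(2K)\ge2^{L+1}Q+1$. Let $X$ be the ladder built on $X^\circ$. Obtain $\tilde X$ by overwriting the second channel with $M$ on all levels at least $\delta J'$. Both windows are tame for large $J$.

On $X$ we have $\pi_k^0\le2Q$ in every row, so $f(X)=0$. On $\tilde X$ we have $\pi_k^0\ge0$ in every row. The estimate on $W$, applied to $\tilde X$, gives $\pi_i^L\ge2^{L+1}Q+1$ on level $J$. Therefore
$$f(\tilde X)\ge e^{-3J},\qquad\|X-\tilde X\|\le Ce^{-3\delta J'/2}\le\exp(-cJ^{\beta_L/\beta}).$$
Given a small $\epsilon$, take the least $J$ for which the last expression is at most $\epsilon$. ∎

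## E Proof of Theorem 4

The assumption on $\beta$ gives $1/2<\beta_\ell<1$ for $\ell\le L-2$, and $\beta_{L-1}\ge1$. Put $u_i=\lceil\log(e+|z_i|)\rceil$. Lemma 1 and (2) give, for every window,
$$|y_i^\ell|\le Cu_i^{\beta_\ell}\qquad(\ell\le L-1).\tag{8}$$
Since $\operatorname{avg}_ie^{2u_i}\le C$, this proves the first assertion.

For the second, build a symmetric ladder on $X^\circ$. At each level $j\in[J,J']$, overwrite $\lceil ne^{-3j}\rceil$ entries equal to $1$ with $e^j$, and equally many entries equal to $-1$ with $-e^j$. The distance from $X^\circ$ is at most $6e^{-J/2}$. For large $J$, the window is tame and $u_i=\Theta(j)$ on level $j$.

The network is odd and permutation equivariant. Thus, at every layer, each level consists of two opposite tokens, each occupying a fraction at least $e^{-3j}$ of the rows.

We prove two statements by induction on $\ell\le L-1$, with constants independent of $n,J,J'$:

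- **(a)** For some $\delta_\ell\in(0,\beta_\ell]$, every row satisfies $\operatorname{dist}(y_i^\ell,\mathbb Re_\ell)\le Cu_i^{\beta_\ell-\delta_\ell}$.
- **(b)** If $J$ is large enough, $j\ge J$, and $J'$ is large enough in terms of $j$, then $|y_i^\ell|\ge cj^{\beta_\ell}$ on level $j$.

Both hold for $\ell=0$. Suppose they hold for $\ell$, and consider two levels $j,w\ge J$, with $J'$ large. By (a) and (b), their tokens make an angle $O(J^{-\delta_\ell})$ with the line $\mathbb Re_\ell$.

Fix a row $i$ of level $j$. Since $e_\ell^\top A_{\ell+1}e_\ell\ne0$, for large $J$ one of the two tokens of level $w$ receives a score of at least $c|y_i^\ell|w^{\beta_\ell}$. Lemma 4 yields
$$(y_i^\ell)^\top A_{\ell+1}m_i\ge c|y_i^\ell|w^{\beta_\ell}-3w .$$
Dividing by $\|A_{\ell+1}\|_{\rm op}|y_i^\ell|$ and using (b), we obtain
$$|m_i|\ge c'w^{\beta_\ell}-C'wj^{-\beta_\ell}.\tag{9}$$

Suppose first that $\ell\le L-2$, and put $r=\beta_\ell/(1-\beta_\ell)>1$. Take $w=\lfloor c''j^r\rfloor$ with $c''$ small. Then $w\ge j$ for large $J$, and (9) gives $|m_i|\ge cj^{\beta_{\ell+1}}$. The matrix $V_{\ell+1}$ is invertible, and by (8) the residual term is only $O(j^{\beta_\ell})$. This proves (b) for $\ell+1$.

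Next apply (2) with $\psi(u)=u^{\beta_\ell}$ and $g(u)=u^{\beta_\ell-\delta_\ell}$. It gives
$$\operatorname{dist}(m_i,\mathbb Re_\ell)\le Cu_i^{\beta_{\ell+1}-r\delta_\ell}.$$
Together with (8), this proves (a) for $\ell+1$, with $\delta_{\ell+1}=\min(r\delta_\ell,\ \beta_{\ell+1}-\beta_\ell)$. The induction is complete.

Finally, take $\ell=L-1$, so that $\beta_\ell\ge1$. Fix $j=J$ large enough that (9) applies, $6e^{-J/2}\le\epsilon$, and $C'J^{-\beta_\ell}\le c'/2$. Then (9) gives $|m_i|\ge c'w/2$ on level $J$. Let $w\to\infty$, increasing $J'$ and $n$ as required. By (8) and the invertibility of $V_L$, we have $|y_i^L|\to\infty$ on a fraction at least $e^{-3J}$ of the rows. Hence $\|y^L\|\to\infty$. ∎
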